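\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\mbf}{\mathbf}
\DeclareMathOperator{\dist}{dist}

\title{An elementary approach to optimal boundary control for the steady
Navier-Stokes equations with mixed boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting the inflow of a steady viscous fluid to velocity measurements leads to
a boundary control problem for the Navier-Stokes equations with a do-nothing
outlet. We give a short proof of the theorem of Guerra, Sequeira and Tiago on
the existence of an optimal control, in Lipschitz domains of dimension two or
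three. The inflow is extended by explicit flux tubes, so that no fractional
Sobolev space, right inverse of the divergence or Helmholtz projection is
needed. For a small force, every small control has a unique small state, and an
optimal control exists among such controls. For an arbitrary force, the cost
attains its minimum over the states and controls in prescribed closed balls,
provided there is one such pair. This includes the original theorem whenever
the well-posedness that it presupposes holds. An example shows that this
well-posedness can fail when the force is not small.
\end{abstract}

\textbf{Keywords} Boundary control, steady Navier-Stokes equations, do-nothing
condition, divergence free extension.

\textbf{AMS} 49J20, 76D03, 76D05.

\section{Introduction}

Boundary control of viscous flows is a classical subject, see for instance
\cite{GHS91} and \cite{FR09}. One of its uses is in the simulation of blood
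flow, where the velocity at the entrance of a truncated vessel is unknown and
has to be inferred from measurements taken downstream \cite{TGS16}. The usual
steady model is
\begin{equation}\label{ns}
\left\{\begin{array}{ll}
-\nu\Delta u+u\cdot\nabla u+\nabla p=f &\qquad\text{in }\Omega,\\
\nabla\cdot u=0 &\qquad\text{in }\Omega,\\
u=g &\qquad\text{on }\Gamma_{in},\\
u=0 &\qquad\text{on }\Gamma_{wall},\\
\nu\partial_n u-pn=0 &\qquad\text{on }\Gamma_{out},
\end{array}\right.
\end{equation}
with velocity $u$, pressure $p$, viscosity $\nu>0$, force $f$ and inflow $g$.
The last line is known as the do-nothing condition. Measurements $u_d$ are given
on a set $\Omega_{part}$, which may be all of $\Omega$, a union of subdomains or
a union of cross sections. With weights $\beta_1,\beta_2,\beta_3\geq0$, one sets
\begin{equation}\label{cost}
J(u,g)=\beta_1\int_{\Omega_{part}}|u-u_d|^2
+\beta_2\int_{\Gamma_{in}}|g|^2\,ds
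+\beta_3\int_{\Gamma_{in}}|\nabla_s g|^2\,ds
\end{equation}
and considers, for $g$ in a closed ball of $\mbf H^1_0(\Gamma_{in})$, the problem
\[
(P)\qquad\text{minimize } J(u,g)\text{ subject to \eqref{ns}.}
\]

The existence of a solution of $(P)$, for the three types of $\Omega_{part}$, is
the main result of Guerra, Sequeira and Tiago \cite[Theorems 4.1--4.3]{GST15}.
Most of their work concerns the state equation, for which they follow Fursikov
and Rannacher \cite{FR09}. They embed the controls in
$\mbf H^{1/2}_{00}(\Gamma_{in})$ and quote a divergence free extension theorem
from \cite{GR86}, which rests on the solvability of $\nabla\cdot v=q$ in
$\mbf H^1_0(\Omega)$. They then solve and estimate a Stokes problem, and find its
right-hand side as a fixed point, with the help of a Helmholtz type projection in
$\mbf L^{3/2}$ and a density statement in $\mbf L^3$. Sperone \cite{S20} obtains
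explicit constants for the state equation in a channel by the same scheme, using
Bogovskii's formula for the extension. Manzoni, Quarteroni and Salsa
\cite{MQS19} treat related control problems in a saddle point framework, with
Lagrange multipliers for the Dirichlet data.

Our proof dispenses with these tools. Apart from basic Hilbert space theory and
the contraction principle, it uses the Sobolev, Poincar\'e and $L^2$ trace
inequalities and Rellich's theorem. The reason is that the control already has
one full derivative, so its extension does not have to gain any regularity.
Moreover, the outlet lets any amount of flux escape. It is therefore enough to
cut $g$ into small pieces and slide each piece along a polygonal path from the
inlet to the outlet. Once this is done, the state is found by a single
contraction estimate on velocities, and a single passage to the limit handles all
types of $\Omega_{part}$.

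These last two steps are standard, and the final one is the direct method, as in
\cite{GHS91} and \cite{GST15}. The extension combines two known devices. One is
to split a field along a basis of directions transversal to the boundary, as
Dutrifoy \cite[Section 2.2.1]{D03} does in order to extend divergence free
fields; liftings that are constant along one such direction also occur in
fluid-structure interaction \cite{CDEG05}. The other is the vector measure carried
by a path, whose divergence is concentrated at the end points, see for instance
\cite{Sm94}. Our contribution is to put them together so that they replace the
extension theorem in this problem.

The meaning of $(P)$ needs some care. In \cite{GST15} the problem is defined
through Theorem 3.2 of that paper, which asserts existence, uniqueness and a bound
for the state when $g$ is small and $f\in\mbf L^{3/2}(\Omega)$ is arbitrary. The
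contraction argument given there requires $f$ to be small too, and it yields
uniqueness only among small solutions, as in \cite{G08} and \cite{S20}; see
\cite{LH19} for a discussion of multiple solutions. For arbitrary $f$ the
assertion is false (Remark~\ref{example}). We therefore state the result in a form
that covers small data, with the small solution as the state, and also every
force for which the asserted well-posedness does hold.

Section 2 fixes the notation and records two facts from calculus. Section 3
contains the extension and the solution of \eqref{ns} for small data. Problem
$(P)$ is treated in Section 4.

\section{Notation and auxiliary results}

Let $\Omega\subset\R^N$, $N=2,3$, be a bounded connected open set with Lipschitz
boundary. The sets $\Gamma_{in}$, $\Gamma_{wall}$ and $\Gamma_{out}$ are nonempty,
disjoint and relatively open in $\partial\Omega$, and cover it up to a null set.
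We put $\Gamma_D=\Gamma_{in}\cup\Gamma_{wall}$. Boldface denotes spaces of vector
fields, and boundary values are understood as traces.

The space $\mbf H^1_0(\Gamma_{in})$ is the completion of the Lipschitz fields on
$\partial\Omega$ that vanish outside $\Gamma_{in}$, for the norm
\[
\|g\|_{in}^2=\int_{\Gamma_{in}}\left(|g|^2+|\nabla_s g|^2\right)ds,
\]
where $\nabla_s$ is the tangential gradient. States and test functions belong to
\begin{align*}
\mbf V_{wall}&=\{v\in\mbf H^1(\Omega)\mid \nabla\cdot v=0,\
v=0\text{ on }\Gamma_{wall}\},\\
\mbf V_D&=\{v\in\mbf V_{wall}\mid v=0\text{ on }\Gamma_{in}\}.
\end{align*}

We use the following textbook facts \cite[Chapters 1 and 2]{N12}. The trace
$H^1(\Omega)\to L^2(\partial\Omega)$ and the embedding
$H^1(\Omega)\subset L^6(\Omega)$ are bounded, and the embedding
$H^1(\Omega)\subset L^4(\Omega)$ is compact. By Poincar\'e's inequality,
$\mbf V_{wall}$ is a Hilbert space for
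$(u,v)=\int_\Omega\nabla u:\nabla v\,dx$, and the associated norm $\|\cdot\|$ is
equivalent to the $\mbf H^1$ norm. Together with H\"older's inequality, this gives
a constant $\kappa>0$ such that
\begin{equation}\label{kappa}
\|v\|_{\mbf L^3}\leq\kappa\|v\|,\qquad
\|u\cdot\nabla v\|_{\mbf L^{3/2}}\leq\|u\|_{\mbf L^6}\|v\|\leq\kappa\|u\|\,\|v\|
\qquad\text{for } u,v\in\mbf V_{wall}.
\end{equation}

We call a unit vector $e$ a \emph{graph direction} at $x_0\in\partial\Omega$ if,
in some ball centered at $x_0$, the set $\Omega$ coincides with
\begin{equation}\label{graph}
\{x_0+y+\xi e\mid y\in e^\perp,\ \xi>\varphi(y)\}
\end{equation}
for a Lipschitz function $\varphi:e^\perp\to\R$. To say that $\partial\Omega$ is
Lipschitz is to say that each of its points has a graph direction.

\begin{lemma}\label{basis}
The graph directions at a point of $\partial\Omega$ contain a basis of $\R^N$.
\end{lemma}

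\begin{proof}
It suffices to show that they form an open subset of the unit sphere. The set
\eqref{graph} is $\{D>0\}$, where $D(x_0+y+\xi e)=\xi-\varphi(y)$. The function $D$
is Lipschitz, say with constant $\Lambda$, and grows at rate $1$ along $e$. Hence
it grows at rate at least $1/2$ along any unit vector $\tilde e$ with
$\Lambda|\tilde e-e|\leq1/2$. So $D$ has exactly one zero on each line parallel to
$\tilde e$, and $\{D>0\}$ is the epigraph of a $2\Lambda$-Lipschitz function in the
direction $\tilde e$.
\end{proof}

\begin{lemma}\label{tube}
Let $q:\R^N\to\R$ be Lipschitz with compact support, and let $c:[a,b]\to\R^N$ be a
polygonal path parametrized by arc length. Then the Lipschitz field
\[
z(x)=\int_a^b q(x-c(t))\,c'(t)\,dt
\]
satisfies
\[
\|z\|_{\mbf H^1(\R^N)}\leq(b-a)\|q\|_{H^1(\R^N)},\qquad
\nabla\cdot z=q(\cdot-c(a))-q(\cdot-c(b)).
\]
\end{lemma}

\begin{proof}
The bound is Minkowski's inequality. For smooth $q$, the divergence of the
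integrand is $-\frac{d}{dt}q(x-c(t))$, which gives the identity. The general case
follows by mollifying $q$.
\end{proof}

\section{The state equation}

\begin{definition}
Let $g\in\mbf H^1_0(\Gamma_{in})$ and $f\in\mbf L^{3/2}(\Omega)$. As in
\cite{GST15}, a \emph{weak solution} of \eqref{ns} is a field
$u\in\mbf V_{wall}$ with $u=g$ on $\Gamma_{in}$ and
\begin{equation}\label{weak}
\nu(u,v)+\int_\Omega(u\cdot\nabla u)\cdot v\,dx=\int_\Omega f\cdot v\,dx
\qquad\text{for all }v\in\mbf V_D.
\end{equation}
\end{definition}

We begin with the extension of the inflow.

\begin{lemma}\label{extension}
There is a bounded linear operator
$E:\mbf H^1_0(\Gamma_{in})\to\mbf V_{wall}$ with $Eg=g$ on $\Gamma_{in}$.
\end{lemma}

\begin{proof}
\emph{One tube.} Let $e$ be a graph direction at
$x_0\in\overline{\Gamma}_{in}$. We find $\delta,C>0$ and, for each Lipschitz
function $h:\partial\Omega\to\R$ supported in the open ball $B_\delta(x_0)$, a field
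$z$ that depends linearly on $h$ and satisfies
\begin{equation}\label{local}
\nabla\cdot z=0\ \text{ in }\Omega,\qquad z=he\ \text{ on }\Gamma_D,\qquad
\|z\|_{\mbf H^1(\Omega)}\leq C\|h\|_{H^1(\partial\Omega)}.
\end{equation}

Take $x_0=0$, and let $\Omega$ coincide with \eqref{graph} in $B_{2\tau}$. Put
$c(t)=te$ for $|t|\leq\tau$. This segment starts outside $\overline\Omega$ and ends
in $\Omega$. Since $\Omega$ is connected, we can continue it as a polygonal path
$c:[-\tau,b]\to\R^N$ that runs inside $\Omega$, crosses $\Gamma_{out}$ along a graph
direction, and stops just outside $\overline\Omega$. The compact set $c([\tau,b])$
does not meet $\overline\Gamma_D$, so we may choose
\[
0<2\delta<\min\left\{\tau,\ \dist\big(\{c(-\tau),c(b)\},\Omega\big),\
\dist\big(c([\tau,b]),\Gamma_D\big)\right\}.
\]
For $y\in e^\perp$, let $\tilde h(y)=h(y+\varphi(y)e)$ if
$y+\varphi(y)e\in B_\delta$, and $\tilde h(y)=0$ otherwise. Fix
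$\eta\in C_0^\infty(-\delta,\delta)$ with integral $1$, and let $z$ be the field of
Lemma~\ref{tube} for
\[
q(y+\xi e)=\tilde h(y)\,\eta(\xi).
\]
This function is Lipschitz, vanishes outside $B_{2\delta}$, and has $H^1$ norm at
most a constant times $\|h\|_{H^1(\partial\Omega)}$. Lemma~\ref{tube} and the choice
of $\delta$ give the first and third properties in \eqref{local}.

For the second, let $x=y+\xi e\in\Gamma_D$. Only $|t|\leq\tau$ contributes to
$z(x)$, so
\[
z(x)=e\int_{-\tau}^{\tau}q(x-te)\,dt
=\tilde h(y)\,e\int_{-\tau}^{\tau}\eta(\xi-t)\,dt.
\]
If $|x|\geq2\tau$, then $|x-te|>2\delta$, and both $z(x)$ and $h(x)$ vanish. If
$|x|<2\tau$, then $\xi=\varphi(y)$ and $\tilde h(y)=h(x)$. When this value is not
zero we have $|\xi|<\delta$, and the last integral equals $1$. Thus \eqref{local}
holds.

\emph{Sum of tubes.} At each point of $\overline\Gamma_{in}$, take a basis of graph
directions (Lemma~\ref{basis}) and the smallest of the $N$ corresponding balls
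$B_\delta$. Finitely many of these balls cover $\overline\Gamma_{in}$. Let
$(\theta_j)$ be a smooth partition of unity on $\overline\Gamma_{in}$ subordinate
to them. For a Lipschitz field $g$ vanishing outside $\Gamma_{in}$, write
$\theta_jg=\sum_i h_{ij}e_{ij}$ in the $j$-th basis, and let $Eg$ be the sum of the
fields \eqref{local} for the pairs $(h_{ij},e_{ij})$. Then $Eg$ is linear in $g$,
divergence free in $\Omega$ and equal to $g$ on $\Gamma_D$, and
$\|Eg\|_{\mbf H^1(\Omega)}\leq C'\|g\|_{in}$. We extend $E$ by density.
\end{proof}

Let $M$ be the norm of $E$, so that $\|Eg\|\leq M\|g\|_{in}$, and set
\[
r=\frac{\nu}{4\kappa^2},\qquad \rho_0=\frac{r}{4M},\qquad
\varepsilon_0=\frac{\nu r}{4\kappa}.
\]

\begin{theorem}\label{state}
If $\|g\|_{in}\leq\rho_0$ and $\|f\|_{\mbf L^{3/2}}\leq\varepsilon_0$, then
\eqref{ns} has exactly one weak solution with $\|u\|\leq r$. It satisfies
\begin{equation}\label{estimate}
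\|u\|\leq2M\|g\|_{in}+\frac{2\kappa}{\nu}\|f\|_{\mbf L^{3/2}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $Lg$ be the component of $Eg$ orthogonal to $\mbf V_D$ in the Hilbert space
$\mbf V_{wall}$. Then $Lg=g$ on $\Gamma_{in}$ and $\|Lg\|\leq M\|g\|_{in}$. For
$h\in\mbf L^{3/2}(\Omega)$, the Riesz theorem and \eqref{kappa} give a unique
$Kh\in\mbf V_D$ with $\nu(Kh,v)=\int_\Omega h\cdot v\,dx$ for all $v\in\mbf V_D$, and
$\|Kh\|\leq\kappa\nu^{-1}\|h\|_{\mbf L^{3/2}}$.

A field $u\in\mbf V_{wall}$ equals $g$ on $\Gamma_{in}$ exactly when
$u-Lg\in\mbf V_D$, and $(u,v)=(u-Lg,v)$ for $v\in\mbf V_D$. Hence the weak solutions
are the fixed points of
\[
T(u)=Lg+K(f-u\cdot\nabla u).
\]
The assumptions give
$\|T(0)\|\leq M\|g\|_{in}+\kappa\nu^{-1}\|f\|_{\mbf L^{3/2}}\leq r/2$. Since
$u\cdot\nabla u-w\cdot\nabla w=u\cdot\nabla(u-w)+(u-w)\cdot\nabla w$, it follows
from \eqref{kappa} that
\[
\|T(u)-T(w)\|\leq\frac{\kappa^2}{\nu}\big(\|u\|+\|w\|\big)\|u-w\|
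\leq\frac12\|u-w\|\qquad\text{for }\|u\|,\|w\|\leq r.
\]
In particular $\|T(u)\|\leq\|T(0)\|+\frac12\|u\|\leq r$. So $T$ is a contraction of
the closed ball of radius $r$ into itself. Its unique fixed point there satisfies
$\|u\|\leq2\|T(0)\|$, which gives \eqref{estimate}.
\end{proof}

\begin{remark}\label{example}
Without a restriction on $f$, uniqueness and every a priori bound can fail, even
for $g=0$. The following example, which is not used in the proofs, has the form of
an oblique stagnation point flow (compare \cite{St59}).

Let $\Omega=(0,1)^N$, with points $x=(x',x_N)$. Let $\Gamma_{in}$ and
$\Gamma_{wall}$ be two halves of the face $x_N=0$, and
$\Gamma_{out}=\partial\Omega\cap\{x_N>0\}$. Take $W\in C^\infty[0,1]$, positive on
$(0,1]$, with $W(t)=t$ near $0$ and $W$ constant near $1$. The function
\[
F(t)=\nu\,W(t)^{N-1}\int_0^t\frac{W''(\xi)}{W(\xi)^N}\,d\xi
\]
is smooth, vanishes near $0$, is constant near $1$, and solves
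$WF'-(N-1)FW'=\nu W''$. Define
\[
U=\big(F'(x_N)\,x',\,-(N-1)F(x_N)\big),\qquad
w=\big(W(x_N),0,\dots,0\big),\qquad p=\nu F'(x_N).
\]
Both fields are divergence free and vanish on $x_N=0$. We have
$w\cdot\nabla w=0$, and the equation for $F$ says that
$w\cdot\nabla U+U\cdot\nabla w=\nu\Delta w$. On the lateral faces
$\nu\partial_nU=pn$ and $\partial_nw=0$. On the top face $\partial_nU$,
$\partial_nw$ and $p$ all vanish. Hence, for \emph{every} $\lambda\in\R$, the pair
$(U+\lambda w,p)$ is a smooth solution of \eqref{ns} with $g=0$ and with the same
force $f=-\nu\Delta U+U\cdot\nabla U+\nabla p$. Integration by parts shows that
each $U+\lambda w$ is a weak solution.

Adding $\nabla\psi$ to $f$, with $\psi\in C_0^\infty(\Omega)$, leaves \eqref{weak}
unchanged and makes $\|f\|_{\mbf L^{3/2}}$ as large as we wish. So uniqueness fails
even among the solutions with $\|u\|_{\mbf H^1}\leq\|f\|_{\mbf L^{3/2}}$, which is
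the bound stated for $g=0$ in \cite[Theorem 3.2]{GST15}.
\end{remark}

\section{Existence results for the control problem}

We allow $\Omega_{part}$ to be either a measurable subset of $\Omega$, with Lebesgue
measure, or a finite disjoint union of cross sections, with surface measure. By a
cross section we mean a measurable part of the boundary of a Lipschitz subdomain of
$\Omega$. This includes the three choices made in \cite{GST15}. In each case,
restriction is a bounded linear map from $\mbf V_{wall}$ to
$\mbf L^2(\Omega_{part})$; for cross sections this is the trace inequality in the
subdomains. We assume $u_d\in\mbf L^2(\Omega_{part})$.

For $\rho,R>0$, let
\begin{align*}
\mathcal U&=\{g\in\mbf H^1_0(\Gamma_{in})\mid\|g\|_{in}\leq\rho\},\\
\mathcal A_R&=\{(u,g)\in\mbf V_{wall}\times\mathcal U\mid
u\text{ is a weak solution of \eqref{ns} with inflow }g,\ \|u\|\leq R\}.
\end{align*}
When a state $u_g$ is assigned to every $g\in\mathcal U$, the weak form of $(P)$
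consists in minimizing $J(u_g,g)$ over $\mathcal U$.

\begin{theorem}\label{main}
Let $f\in\mbf L^{3/2}(\Omega)$, $\rho,R>0$ and $\beta_1,\beta_2,\beta_3\geq0$. If
$\mathcal A_R$ is not empty, then $J$ attains its minimum on $\mathcal A_R$.
Consequently, $(P)$ has an optimal solution in $\mbf V_{wall}\times\mathcal U$ in
each of the following cases.
\begin{description}
\item[i)] $\|f\|_{\mbf L^{3/2}}\leq\varepsilon_0$, $\rho\leq\rho_0$, and $u_g$ is
the solution given by Theorem~\ref{state}.
\item[ii)] $f$ and $\rho$ are of any size, every $g\in\mathcal U$ has exactly one
weak solution $u_g$, and these solutions form a bounded subset of
$\mbf V_{wall}$.
\end{description}
\end{theorem}

\begin{proof}
Let $(u_k,g_k)$ be a minimizing sequence in $\mathcal A_R$. A subsequence converges
weakly in $\mbf V_{wall}\times\mbf H^1_0(\Gamma_{in})$ to a pair $(u,g)$, with
$\|u\|\leq R$ and $\|g\|_{in}\leq\rho$. The trace is linear and bounded, so $u=g$ on
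$\Gamma_{in}$.

Fix $v\in\mbf V_D$. By Rellich's theorem $u_k\to u$ in $\mbf L^4(\Omega)$, so the
products $v_i(u_k)_j$ converge strongly in $L^2(\Omega)$. The derivatives
$\partial_j(u_k)_i$ converge weakly in $L^2(\Omega)$. Hence
\[
\int_\Omega(u_k\cdot\nabla u_k)\cdot v\,dx\longrightarrow
\int_\Omega(u\cdot\nabla u)\cdot v\,dx.
\]
Thus \eqref{weak} passes to the limit and $(u,g)\in\mathcal A_R$. Each integral in
\eqref{cost} is the squared $L^2$ norm of a continuous affine function of $(u,g)$,
and so is weakly lower semicontinuous. Therefore
$J(u,g)\leq\liminf_k J(u_k,g_k)$, and $(u,g)$ is a minimizer.

In case i) take $R=r$, and in case ii) take any $R>\sup_{g\in\mathcal U}\|u_g\|$.
Then $\mathcal A_R=\{(u_g,g)\mid g\in\mathcal U\}$. This set is not empty, and a
minimizer on it solves $(P)$.
\end{proof}

\begin{remark}
Case ii) is the setting in which Theorems 4.1--4.3 of \cite{GST15} are formulated,
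and case i) is the one reached by the fixed point argument of that paper. In case i)
no assumption is made about large weak solutions. If there are none, the two cases
describe the same problem.
\end{remark}

\begin{remark}
Two variants mentioned in remarks of \cite{GST15} are not treated here. One is the
state equation with inflow merely in $\mbf H^{1/2}_{00}(\Gamma_{in})$, for which
Lemma~\ref{extension} has to be replaced by the classical extension theorem. The
other is minimization over all controls that have a unique weak solution, with no
bound on the states.
\end{remark}

\end{document}
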